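\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Limiting constant and fluctuations of the Wasserstein distance for the Harmonic ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the harmonic ensemble with $N$ points on a compact manifold of dimension $d\ge2$, the expected distance $W_2$ from the empirical measure to the volume is known to have order $N^{-1/d}$. We determine its asymptotics on every such manifold. Up to a power-saving error, $\E W_2^2$ is the sum of $c_dN^{-2/d}$, with $c_d$ universal, and an explicit bias. The bias is zero on homogeneous manifolds, but cannot be dropped in general. We also find the order of $\Var W_2^2$ in all dimensions. On surfaces we compute its asymptotics and prove a central limit theorem.
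\end{abstract}

\noindent\textbf{Keywords:} Determinantal Point Process $\cdot$ Harmonic ensemble $\cdot$ Optimal matching $\cdot$ Central limit theorem

\section{Introduction}

The harmonic ensemble is the Determinantal Point Process (DPP) given by the projection onto the first $N$ eigenfunctions of the Laplacian. Its points repel each other, and the Wasserstein distance between their empirical measure and the volume measures how evenly they spread.

Borda, Grabner and Matzke \cite{BGM} obtained the optimal rate $N^{-1/2}$ for $W_2$ on $\mathbb S^2$, and for a variant of the process on $\mathbb T^2$. Garc\'ia Arias \cite{GA1} proved $\E W_2\lesssim N^{-1/d}$ for projection kernels of constant intensity when $d\ge3$, and for the harmonic ensemble on two-point homogeneous manifolds and flat tori. In \cite{GA2}, building on \cite{BDG}, he extended the rate to every compact manifold and every $W_p$ with $p<\infty$. These results give the order of magnitude of the mean.

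More is known for independent points. The linearization proposed in \cite{CLPS} gives the limiting constant on surfaces \cite{AST}, and subadditivity gives the existence of a constant for $d\geq3$ \cite{BB,GT}. The fluctuations on flat tori are the subject of \cite{FM,Fe}. We answer the corresponding questions for the harmonic ensemble:
\begin{itemize}
\item We find the asymptotics of $\E W_2^2$, with a polynomial error, on every compact manifold of dimension $d\ge 2$. The manifold enters only through the $H^{-1}$ norm of the remainder in the local Weyl law.
\item On every surface we find the asymptotics of $\Var W_2^2$, with explicit constants, and show that $W_2^2$ is asymptotically Gaussian.
\item For $d\ge3$ we give matching upper and lower bounds for the variance.
\item We construct surfaces on which the Weyl remainder changes the leading term of the mean.
\end{itemize}

As in \cite{AST,GHO,FM}, we compare the Kantorovich potential with the solution of a Poisson equation. This requires higher integrability of the displacement, in the spirit of \cite{GKT}, for which we give a direct proof. Without independence we cannot use the Efron--Stein inequality, and we replace it with a variance bound based on the martingale couplings of \cite{PP,HS}. The linearized cost is a regularized Green energy, which we study through cumulants. For Bergman processes, Wu \cite{Wu} used cumulants to prove a central limit theorem for the Green energy.

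\section{Background}

We let $\M$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge2$. The metric is scaled so that $\Vol(\M)=1$, and $r_0>0$ is less than half the injectivity radius. The Laplacian $\Delta=-\dv\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and real orthonormal eigenfunctions $\varphi_m$. Its inverse acts on functions of mean zero. Implicit constants may depend on $\M$ and on fixed exponents, but not on the parameter $L$ below, which is always large.

\subsection{The harmonic ensemble}

Let $K=K_L$ be the projection with kernel $\sum_{\lambda_m\le L^2}\varphi_m(x)\varphi_m(y)$, and let $N$ be its rank. The harmonic ensemble $X=(x_1,\dots,x_N)$ has density $\Psi^2$ on $\M^N$, where $\Psi=(N!)^{-1/2}\det(\varphi_m(x_n))$. We write
\[
h=N^{-1/d},\qquad \mu=\frac1N\sum_n\delta_{x_n},\qquad X(f)=\sum_nf(x_n),\qquad \mu(f)=\frac{X(f)}N,\qquad \rho(x)=\frac{K(x,x)}N .
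\]
For real $f$, with $K^\perp=1-K$,
\[
V(f):=\Var X(f)=\frac12\iint|f(x)-f(y)|^2K(x,y)^2\,dx\,dy=\|KfK^\perp\|_{HS}^2 .
\]
Put $k(r)=(2\pi r)^{-d/2}J_{d/2}(r)$. We use two estimates, both uniform in $x$ and $y$:
\begin{align}
|K(x,y)-L^dk(Ld(x,y))|&\lesssim L^{d-1}(1+Ld(x,y))^2,\label{hor}\\
\int|K(x,y)-L^dk(Ld(x,y))|^2dy&\lesssim L^{d-1}.\label{lps}
\end{align}
The first follows from H\"ormander's asymptotics for the spectral function \cite{Ho}, and the second is \cite[Theorem 2.1.2]{LPS}. In particular $N=k(0)L^d+O(L^{d-1})$ and $\|\rho-1\|_\infty\lesssim h\approx1/L$.

The local limit of the ensemble \cite{KS} is the \emph{Fermi process}. This is the DPP on $\mathbb R^d$ with kernel $K_\infty(x,y)=\varkappa^dk(\varkappa|x-y|)$, where $\varkappa=k(0)^{-1/d}$.

\subsection{Wasserstein distance}

Let $c(x,y)=\frac12d(x,y)^2$ and $W=W_2(\mu,\Vol)$. Kantorovich duality reads
\begin{equation}\label{dual}
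\tfrac12W^2=\max_\psi\Big(\int\hat\psi\,d\mu-\int\psi\,dx\Big),\qquad \hat\psi(y)=\min_x\,(\psi(x)+c(x,y)).
\end{equation}
From now on $\psi$ is the maximizer with $\psi(x)=\max_y(\hat\psi(y)-c(x,y))$ and $\int\psi=0$. By McCann's theorem \cite{Mc}, $\psi$ is Lipschitz, the optimal map is $Tx=\exp_x\nabla\psi(x)$, and almost everywhere
\[
|\nabla\psi(x)|=d(x,Tx),\qquad \hat\psi(Tx)=\psi(x)+c(x,Tx).
\]
This $\psi$ is unique. By Arzel\`a--Ascoli it depends continuously on $\mu$ in the uniform norm.

\subsection{Sobolev and maximal inequalities}

Put $[f]^2=\sum_m\lambda_m^{1/2}\langle f,\varphi_m\rangle^2\le\|f\|_2\|\nabla f\|_2$. This is comparable to $\iint|f(x)-f(y)|^2d(x,y)^{-d-1}$. We use freely the $L^q$ elliptic estimates and the heat kernel bounds
\[
|\nabla_x^jp_\tau(x,y)|\lesssim\tau^{-(d+j)/2}e^{-d(x,y)^2/C\tau},\qquad 0<\tau\le1.
\]
Let $f^*(x)=\sup_{B(x,h)}|f|$, and for random $f$ let $\tn{f}_q=(\E\|f^*\|_q^q)^{1/q}$. Sobolev embedding at scale $h$ gives the first of the bounds
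\begin{equation}\label{star}
\|f^*\|_q\lesssim\sum_{j\le d}h^j\|\nabla^jf\|_q,\qquad \|f\|_\infty^q\lesssim N\|f^*\|_q^q,
\end{equation}
and the second is immediate.

Let $\mathcal M$ be the Hardy--Littlewood maximal operator. Applying the pointwise inequalities of \cite{BH} in charts, we have
\begin{align}
|f(y)-f(x)|&\lesssim d(x,y)\big(\mathcal M|\nabla f|(x)+\mathcal M|\nabla f|(y)\big),\label{haj1}\\
|\zeta(y)-\zeta(x)-\langle\nabla\zeta(x),\log_xy\rangle|&\lesssim d(x,y)^2\big(H_\zeta(x)+H_\zeta(y)\big).\label{haj2}
\end{align}
In \eqref{haj1}, $f\in W^{1,1}$ and $x,y$ lie outside a null set. In \eqref{haj2}, $\zeta$ is smooth, $d(x,y)\le r_0$, and $H_\zeta=\mathcal M(|\zeta|+|\nabla\zeta|+|\nabla^2\zeta|)$.

\section{Main results}

Define the deterministic quantities
\[
U=\Delta^{-1}(\rho-1),\qquad \beta_L=\int|\nabla U|^2=\|\rho-1\|^2_{H^{-1}}\lesssim N^{-2/d}.
\]
Both vanish on homogeneous manifolds, where $\rho\equiv1$.

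\begin{theorem}\label{mean}
For each $d\ge2$ there are constants $c_d>0$ and $\alpha>0$, depending only on $d$, such that on every $\M$ the harmonic ensemble satisfies
\[
\E W_2^2\Big(\frac1N\sum\delta_{x_n},\Vol\Big)=c_dN^{-2/d}+\beta_L+O(N^{-2/d-\alpha}).
\]
\end{theorem}

The constant $c_d$ is a transport cost per unit volume of the Fermi process, defined in Section \ref{sec:mean}. We do not have a closed formula for it.

\begin{theorem}\label{fluct}
On every $\M$ the following holds as $L\to\infty$.
\begin{itemize}
\item For $d=2$,
\[
\Var W^2=(1+o(1))\Big(\frac{\log N}{2\pi^4N^3}+4\Var\mu(U)\Big),\qquad
\frac{W^2-\E W^2}{\sqrt{\Var W^2}}\xrightarrow{\ \mathrm{law}\ }\mathcal N(0,1).
\]
\item For $d\ge3$, $\ \Var W^2\approx N^{-1-4/d}+\Var\mu(U)$.
\end{itemize}
\end{theorem}

For example, scaling back to the unit sphere $\mathbb S^2$ gives $\Var W_2^2\sim8\log N/(\pi^2N^3)$. We do not identify the limit law for $d\ge3$.

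The two theorems turn the bound $\E W\lesssim N^{-1/d}$ of \cite{GA1,GA2} into an asymptotic equality.

\begin{corollary}\label{cor}
On every $\M$,
\[
\big\|N^{1/d}W-(c_d+N^{2/d}\beta_L)^{1/2}\big\|_{L^2(\mathbb P)}\lesssim N^{-\min(\alpha,1/4)}.
\]
In particular $N^{1/d}\E W\to\sqrt{c_d}$ if $\M$ is homogeneous. The same limit holds if, at almost every point, the directions of geodesic loops form a null set, for instance if $\M$ has no conjugate points.
\end{corollary}

Some hypothesis is needed for this limit.

\begin{proposition}\label{example}
Every compact connected surface without boundary has a metric for which $\limsup N\beta_L>0$, and hence $\limsup\sqrt N\,\E W>\sqrt{c_2}$.
\end{proposition}

\section{Proofs}

\subsection{Linear statistics}

The role of the $H^{1/2}$ seminorm in the variance is known from \cite{LMO,GA1}. We need a version that holds on any manifold and is uniform in the function.

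\begin{lemma}\label{var}
We have $V(f)\lesssim L^{d-1}[f]^2$. If $d=2$, then $V(f)=(1+o(1))L[f]^2/(2\pi^2)$ uniformly over $f$ in the span of the $\varphi_m$ with $\log L\le\sqrt{\lambda_m}\le L/\log^2L$.
\end{lemma}

\begin{proof}
Assume $\int f=0$. Let $V_0(f)$ be the double integral defining $V(f)$, with $K$ replaced by $L^dk(Ld(x,y))$. By \eqref{lps}, $|V(f)^{1/2}-V_0(f)^{1/2}|\lesssim L^{(d-1)/2}\|f\|_2$. The first claim follows from $|k(r)|\lesssim r^{-(d+1)/2}$.

Let $d=2$ and $D(r)=\int_\M\int_{|v|=1}|f(\exp_xrv)-f(x)|^2dv\,dx$. Invariance of the Liouville measure gives
\[
D(r)\lesssim\min(\|f\|_2^2,\ r^2\|\nabla f\|_2^2),\qquad |D'(r)|\lesssim r\|\nabla f\|_2^2.
\]
The Jacobian of polar coordinates is $r(1+O(r^2))$, and $J_1(s)^2=(1-\sin2s)/(\pi s)+O(s^{-2})$ for $s\ge1$. Integrating the oscillating term by parts on $[1/L,r_0]$, we get
\[
V_0(f)=\frac L{8\pi^3}\int_0^{r_0}\frac{D(r)}{r^2}dr+O\big(L\|f\|_2^2+\log L\,\|\nabla f\|_2^2\big).
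\]
On the other hand, $[f]^2=\frac12\iint|f(x)-f(y)|^2j(x,y)$ with $j=\frac1{2\sqrt\pi}\int_0^\infty p_\tau\tau^{-3/2}d\tau$. The small time expansion of $p_\tau$ gives $j(x,y)=\frac1{2\pi}d(x,y)^{-3}+O(d(x,y)^{-1})$. Hence
\[
[f]^2=\frac1{4\pi}\int_0^{r_0}\frac{D(r)}{r^2}dr+O(\|f\|_2^2).
\]
In the stated frequency range, $\|f\|_2^2\le[f]^2/\log L$ and $\|\nabla f\|_2^2\le L[f]^2/\log^2L$, so all the errors are negligible.
\end{proof}

Let $\kappa(f_1,\dots,f_r)$ be the joint cumulant of $X(f_1),\dots,X(f_r)$. It is symmetric and multilinear.

\begin{lemma}\label{cum}
For bounded real functions and $r\ge2$,
\begin{align}
|\kappa(f_1,\dots,f_r)|&\le(r-1)!\,V(f_1)^{1/2}V(f_r)^{1/2}\prod_{1<i<r}\|f_i\|_\infty,\label{cum1}\\
\Big|\sum_n\kappa(f,g_n,g_n,f)\Big|&\le6\,V(f)\Big\|\sum_ng_n^2\Big\|_\infty.\label{cum2}
\end{align}
Consequently $\|X(f)-\E X(f)\|_{L^q(\mathbb P)}\lesssim V(f)^{1/2}+\|f\|_\infty$ for every $q<\infty$.
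\end{lemma}

\begin{proof}
Soshnikov's formula \cite{So} expresses $\kappa$ as the sum of $(-1)^{l-1}\tr(f_{B_1}K\cdots f_{B_l}K)$ over the cyclically ordered partitions $(B_1,\dots,B_l)$ of $\{1,\dots,r\}$, where $f_B=\prod_{i\in B}f_i$. Equivalently,
\[
\kappa(f_1,\dots,f_r)=-\sum_{(i_1\dots i_r)}\tr\big(f_{i_1}G_{i_1i_2}f_{i_2}\cdots f_{i_r}G_{i_ri_1}\big),
\]
where the sum is over the $(r-1)!$ cyclic orders, $G_{ij}=K^\perp$ for $i<j$, and $G_{ij}=-K$ for $i>j$. Indeed, expanding each $K^\perp=1-K$ produces every cyclically ordered partition once, with its blocks listed increasingly. Every trace contains the factors $Kf_1K^\perp$ and $K^\perp f_rK$, which gives \eqref{cum1}.

For \eqref{cum2}, each of the six traces has the form $\pm\tr(Yg_n\Pi g_nY^*)$ or $\pm\tr(Yg_nY^*g_n)$, where $\|Y\|_{HS}^2=V(f)$ and $\Pi$ is a projection. Sum over $n$, using $\sum g_n\Pi g_n\le\sum g_n^2$ in the first case and Cauchy--Schwarz in the second. The moment bound follows by writing moments in terms of cumulants.
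\end{proof}

Define $u_\tau=\Delta^{-1}(e^{-\tau\Delta}\mu-1)$, and set $t=h^2$ and $u=u_t$.

\begin{lemma}\label{heat}
Let $1\le S\le h^{-1/2}$ and $\theta=u_{S^2h^2}$. For every $q<\infty$,
\[
\tn{\nabla\theta}_q\lesssim h,\qquad\tn{\nabla^2\theta}_q\lesssim S^{-3/2},\qquad\tn{u-\theta}_q\lesssim S^{1/2}h^2,\qquad \E W_q^q(\mu,\Vol)\lesssim h^q .
\]
\end{lemma}

\begin{proof}
Let $h^2\le\tau\le1$, and let $f$ be a component of $\nabla_x^jp_\tau(x,\cdot)$. Then
\[
\|f\|_1\lesssim\tau^{-j/2},\qquad\|f\|_\infty\lesssim\tau^{-(d+j)/2},\qquad[f]^2\lesssim\tau^{-j-(d+1)/2}.
\]
The mean of $\mu(f)-\int f$ is $O(h\tau^{-j/2})$. By Lemmas \ref{var} and \ref{cum}, the $L^q(\mathbb P)$ norm of its centered part is $O(\tau^{-j/2}(h/\sqrt\tau)^{3/2})$. Using \eqref{star}, and the spectral gap when $\tau>1$, we obtain for all $\tau\ge h^2$
\[
\tn{\nabla^j(e^{-\tau\Delta}\mu-1)}_q\lesssim\tau^{-j/2}(h^{3/2}\tau^{-3/4}+h)\,e^{-\lambda_1\tau/2}.
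\]
The first three bounds follow from $u_\tau=\int_\tau^\infty(e^{-\sigma\Delta}\mu-1)\,d\sigma$.

The last bound is the rate of \cite{GA2}. Here it follows from the case $S=1$, because $W_q(\mu,e^{-t\Delta}\mu)\lesssim h$ and $W_q(e^{-t\Delta}\mu,\Vol)\le q\|\nabla u\|_q$ by \cite{Le}.
\end{proof}

\subsection{Linearization of the potential}

\begin{lemma}\label{cz}
For any probability measure $\mu$ and $2<q<\infty$, the potential in \eqref{dual} satisfies $\|\nabla\psi\|_q\lesssim W_q(\mu,\Vol)$.
\end{lemma}

\begin{proof}
Let $x$ have law $\Vol$ and put $y=Tx$. Given $y$, choose $x'$ according to a $W_q$-optimal plan from $\mu$ to $\Vol$. Put $D=d(x,y)$, $D'=d(y,x')$ and $s=q/2$. Then $\|D\|_q=\|\nabla\psi\|_q<\infty$ and $\|D'\|_q=W_q$.

Let $e=\log_xx'-\nabla\psi(x)$ if $D+D'\le r_0$, and $e=0$ otherwise. Then $|e|\lesssim D'$. For smooth $\zeta$ we have
\[
|\zeta(x')-\zeta(x)-\langle\nabla\zeta(x),\nabla\psi(x)+e\rangle|\lesssim(D+D')^2(H_\zeta(x)+H_\zeta(x')),
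\]
by \eqref{haj2} in the first case and trivially in the second. Set $v=\Delta^{-1}\dv\E[e\mid x]$, so that $\|\nabla v\|_q\lesssim W_q$, and put $w=\psi-v$. Both $x$ and $x'$ have law $\Vol$. Taking expectations and applying the maximal theorem gives
\[
\Big|\int w\Delta\zeta\Big|\lesssim\|D+D'\|_q^2\|\zeta\|_{W^{2,s'}},\qquad\text{hence}\qquad\|w\|_s\lesssim\|D\|_q^2+W_q^2 .
\]

Optimality gives $\psi(x')+c(x',y)\ge\psi(x)+c(x,y)$, that is, $\psi(x')-\psi(x)\ge\frac12(D^2-D'^2)$. Applying \eqref{haj1} to $v$, we deduce
\[
D^2\le4(w(x')-w(x))+Cg^2,\qquad g=D'+\mathcal M|\nabla v|(x)+\mathcal M|\nabla v|(x'),
\]
where $\|g\|_q\lesssim W_q$. Iterate the step $x\mapsto y\mapsto x'$ as a stationary Markov chain, and add $n$ consecutive copies of this inequality. The $w$ terms telescope. Since $(\sum D_l^2)^s\ge\sum D_l^{2s}$,
\[
n^{1/s}\|D\|_q^2\le\Big\|\sum_{l<n}D_l^2\Big\|_s\le8\|w\|_s+CnW_q^2\le C\|D\|_q^2+CnW_q^2 ,
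\]
with $C$ independent of $n$. Choose $n$ with $n^{1/s}\ge2C$.
\end{proof}

\begin{proposition}\label{lin}
For every $q<\infty$, $\ \E\|\nabla\psi\|_q^q\lesssim h^q$ and $\ \tn{\psi-u}_q+\tn{\hat\psi-u}_q\lesssim h^2$.
\end{proposition}

\begin{proof}
We may take $q$ large. The first bound follows from Lemmas \ref{heat} and \ref{cz}. Let $D=|\nabla\psi|$, let $\zeta$ be smooth, and put $\zeta_t=e^{-t\Delta}\zeta$. Then
\[
\int(u-e^{-t\Delta}\psi)\Delta\zeta=\int\big(\zeta_t(Tx)-\zeta_t(x)-\langle\nabla\zeta_t(x),\nabla\psi(x)\rangle\big)dx .
\]
Any function satisfies $\sup_{B(x,r)}|f|\lesssim(1+r/h)^d\mathcal M(f^*)(x)$. By Taylor's formula, the last integrand is therefore at most $CD^2(1+D/h)^d\mathcal M((\nabla^2\zeta_t)^*)$ in absolute value. By \eqref{star}, elliptic regularity and heat smoothing, $\|(\nabla^2\zeta_t)^*\|_{q'}\lesssim\|\Delta\zeta\|_{q'}$. Also $\|\psi-e^{-t\Delta}\psi\|_q\lesssim h\|D\|_q$. Duality now yields
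\[
\|\psi-u\|_q\lesssim\|D^2(1+D/h)^d\|_q+h\|D\|_q,\qquad\text{so}\qquad\E\|\psi-u\|_q^q\lesssim h^{2q}.
\]

Let $m=\big(\mathcal M(|\nabla\psi|^{d+1}+|\nabla u|^{d+1})\big)^{1/(d+1)}$, which satisfies $\E\|m\|_q^q\lesssim h^q$ for every $q<\infty$. Morrey's inequality gives $|\psi(z)-\psi(x)|+|u(z)-u(x)|\lesssim m(x)d(x,z)$ for all $z$. Thus, for $y\in B(x,h)$,
\[
\psi(x)-C(hm(x)+m(x)^2)\le\hat\psi(y)\le\psi(y)\le\psi(x)+Chm(x).
\]
Hence $(\psi-u)^*+(\hat\psi-u)^*\lesssim|\psi-u|+hm+m^2$, which finishes the proof.
\end{proof}

\subsection{The expected cost}\label{sec:mean}

For $b>0$ and finite measures $\nu,\nu'$ on a metric space, let
\[
\mathcal G_b(\nu,\nu')=\sup\Big\{\int(b-c)\,d\pi\ :\ \pi\ge0\text{ has marginals at most }\nu\text{ and }\nu'\Big\}.
\]
We have $0\le\mathcal G_b\le b\|\nu\|$, and $\mathcal G_b$ is $b$-Lipschitz in $\nu$ for the total variation norm. For probability measures, $b-\mathcal G_b$ is the optimal transport cost for $\min(c,b)$.

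Let $S\ge1$, $R=S^2$, and let $Y$ be a finite configuration in the Euclidean cube $[0,R)^d$. Put
\[
\Gamma_S(Y)=R^{-d}\,\mathcal G_{S^{3/4}}\Big(\mathrm{Leb}|_{[0,R)^d},\sum_{y\in Y}\delta_y\Big),\qquad e(S)=S^{3/4}-\E\Gamma_S(Y_\infty),
\]
where $Y_\infty$ is the Fermi process restricted to the cube. We will show that $c_d=2\lim_{S\to\infty}e(S)$.

\begin{lemma}\label{tv}
Let $K'$ be a continuous real symmetric kernel on $[0,R]^d$ that defines an operator with $0\le K'\le1$. If $|K'-K_\infty|\le\delta\le1$ pointwise, then the total variation distance between its DPP and $Y_\infty$ is $O(R^{3d}\delta^{1/(2d)})$.
\end{lemma}

\begin{proof}
Let $K''$ be the restriction of $K_\infty$ to the cube. Let $\Pi$ project onto the functions that are constant on the cubes of a grid of side comparable to $\delta^{1/d}$. Since $K_\infty$ is Lipschitz, $\tr((1-\Pi)K')\lesssim R^d\delta^{1/d}$. In trace norm this gives
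\[
\|K'-\Pi K'\Pi\|_1\le2(\tr K')^{1/2}\big(\tr((1-\Pi)K')\big)^{1/2}\lesssim R^d\delta^{1/(2d)},
\]
and likewise for $K''$. Also $\|\Pi(K'-K'')\Pi\|_1\le(\operatorname{rank}\Pi)^{1/2}R^d\delta\lesssim R^{3d/2}\delta^{1/2}$. So $\gamma:=\|K'-K''\|_1\lesssim R^{2d}\delta^{1/(2d)}$, and we may assume $\gamma\le1$.

If $0\le K_1\le K_2\le1$ are of trace class, their DPPs can be coupled so that the first is contained in the second \cite{Go,Ly2}. Their distance is then at most $\tr(K_2-K_1)$. Apply this along the chain
\[
K'\ \ge\ (1-\gamma)K'\ \le\ (1-\gamma)\big(K''+(K'-K'')_+\big)\ \ge\ (1-\gamma)K''\ \le\ K'' .
\]
The total distance is $O(R^d\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mean}]
Fix a small $\eta=\eta(d)>0$. We claim that, uniformly for $h^{-\eta/3}\le S\le h^{-\eta}$,
\begin{equation}\label{claim}
\E W^2=2h^2e(S)+\beta_L+O(h^2S^{-1/4}).
\end{equation}
Assume this for the moment. Given a large $S$ and $S'\in[S,S^2]$, apply \eqref{claim} on a fixed flat torus, with one value of $L$ admissible for both. We get $|e(S)-e(S')|\lesssim S^{-1/4}$. Iterating, $2e(S)=c_d+O(S^{-1/4})$ for some constant $c_d$. Taking $S=h^{-\eta}$ in \eqref{claim} proves the formula. On the torus $\beta_L=0$, so the bound $W\gtrsim N^{-1/d}$, valid for any $N$ points, shows that $c_d>0$.

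We prove \eqref{claim} in two steps, with $b=S^{3/4}h^2$ and $\theta=u_{S^2h^2}$.

\emph{Step 1: removing the large scales.} Use Lemma \ref{heat}, Proposition \ref{lin}, \eqref{star} and Markov's inequality with $q$ large. Outside an event of probability $O(h^n)$, for any fixed $n$, we have
\[
\|\psi-\theta\|_\infty+\|\hat\psi-\theta\|_\infty\le b/2,\qquad\|\nabla\theta\|_\infty^2\le b,\qquad\|\nabla^2\theta\|_\infty\le1/S .
\]
Suppose these bounds hold, and consider the cost
\[
\tilde c(x,y)=c(x,y)+\theta(x)-\theta(y)+\tfrac12|\nabla\theta(x)|^2.
\]
Its optimal value between $\Vol$ and $\mu$ is $\frac12W^2-A$, where $A=\mu(\theta)-\frac12\|\nabla\theta\|_2^2$. The function
\[
(\hat\psi-\theta)(y)-(\psi-\theta-\tfrac12|\nabla\theta|^2)(x)
\]
is at most $\tilde c$, with equality on the optimal plan, and it is at most $b$ everywhere. By duality, the cost $\min(\tilde c,b)$ has the same optimal value as $\tilde c$.

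Let $\Theta x=\exp_x\nabla\theta(x)$. This map is homotopic to the identity, and its differential is within $O(1/S)$ of parallel transport. So it is a diffeomorphism, and $\|\Theta_\#\Vol-\Vol\|\lesssim1/S$. If $d(x,y)\le10\sqrt b$, expanding in normal coordinates at $x$ gives
\[
c(\Theta x,y)=\tilde c(x,y)+O(b/S+b^2).
\]
Otherwise both costs exceed $b$. Since $b\le1/S$, we conclude that
\[
\tfrac12W^2=b-\mathcal G_b(\Vol,\mu)+A+O(b/S).
\]
All these terms are $O(N)$ for every configuration, so the identity also holds in expectation.

With $\tau=S^2h^2$ we have
\[
\E A=\sum_{m\ge1}\frac{e^{-\tau\lambda_m}-\frac12e^{-2\tau\lambda_m}}{\lambda_m}\Big(\langle\rho,\varphi_m\rangle^2+\frac{V(\varphi_m)}{N^2}\Big).
\]
The first part equals $\frac12\beta_L+O(\tau\|\rho-1\|_2^2)$. By Lemma \ref{var} and Weyl's law, the second is $O(h^{d+1}\tau^{-(d-1)/2})$. Hence $\E A=\frac12\beta_L+O(h^2/S)$.

\emph{Step 2: localization.} Fix a smooth triangulation of $\M$. In the coordinates of each simplex, keep the cubes of a grid of side $\sqrt h$ that lie inside it. On each of them make a linear change of variables so that the metric at the center is Euclidean, and then keep the cubes of a grid of side $Rh$ that lie inside. This gives disjoint sets $D_j=\Phi_j([0,R)^d)$ that cover all but $O(R\sqrt h)$ of the volume. The map $\Phi_j$ multiplies distances by $h(1+O(\sqrt h))$ and volumes by $h^d(1+O(\sqrt h))$.

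Only pairs at distance less than $\sqrt{2b}$ contribute to $\mathcal G_b$. Adding local plans gives the lower bound below. The upper bound follows by discarding from a global plan the mass that starts outside the $D_j$ or within $\sqrt{2b}$ of their boundaries:
\[
0\le\mathcal G_b(\Vol,\mu)-\sum_j\mathcal G_b(\Vol|_{D_j},\mu|_{D_j})\lesssim b\,(R\sqrt h+S^{3/8}/R).
\]
The $j$th summand equals $h^2(Rh)^d\big(\Gamma_S(Y_j)+O(S^{3/4}\sqrt h)\big)$, where $Y_j=\Phi_j^{-1}(X)$. By \eqref{hor}, $Y_j$ is a DPP whose kernel with respect to Lebesgue measure is $K_\infty+O(R^2\sqrt h)$. Since $0\le\Gamma_S\le S^{3/4}$, Lemma \ref{tv} gives
\[
\E\Gamma_S(Y_j)=\E\Gamma_S(Y_\infty)+O(S^Ch^{1/(4d)}),\qquad C=C(d).
\]
For $\eta$ small, it follows that $b-\E\mathcal G_b(\Vol,\mu)=h^2(e(S)+O(S^{-1/4}))$. Together with Step 1, this proves \eqref{claim}.
\end{proof}

\subsection{A variance inequality}

\begin{lemma}\label{poinc}
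Let $G$ be continuous and symmetric on $\M^N$. Let $\omega_X(x)\ge0$ be continuous in $(X,x)$, with $\tn{\omega}_{32d}\lesssim1$. Suppose that
\[
G(X)-G(X')\le\omega_X(x)+\omega_X(y)+\log(2+d(x,y)/h)
\]
whenever $X'$ is obtained from $X$ by moving one point from $x$ to $y$. Then $\Var G\lesssim N$.
\end{lemma}

\begin{proof}
Partition $\M$ into cells $B$ of diameter at most $h$ and volume comparable to $h^d$. Set
\[
\Omega_X(B)=1+\max_z\omega_X(z)(1+d(z,B)/h)^{-1/16}.
\]
Then $\Omega_X(B)^{32d}\lesssim1+N\int\omega_X^*(z)^{32d}(1+d(z,B)/h)^{-2d}dz$, so $\sum_B\E\Omega_X(B)^8\lesssim N$. For a move that starts at $x\in B$, the hypothesis applied in both directions gives
\begin{equation}\label{move}
|G(X)-G(X')|\lesssim(\Omega_X(B)+\Omega_{X'}(B))(1+d(x,y)/h)^{1/16}.
\end{equation}

We first discretize. Refine the partition into small sets $E_i$ of positive volume and pick $z_i\in E_i$. Consider the DPP on $\{z_i\}$ that projects onto the span of the vectors $(\varphi_m(z_i)\Vol(E_i)^{1/2})_i$ with $\lambda_m\le L^2$. For fixed $L$, it converges in law to $X$ as the mesh tends to zero, and its intensities obey the same upper bounds. The argument below involves only these bounds and finitely many continuous statistics, so it suffices to treat the discrete process.

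Let $\xi_i$ indicate that $z_i$ is occupied, and let $p_i=\E[\xi_i\mid\xi_1,\dots,\xi_{i-1}]$. Condition on $\xi_1,\dots,\xi_{i-1}$, and suppose $0<p_i<1$. Given $\xi_i=1$ or $\xi_i=0$, the later sites form projection DPPs, and the first subspace has codimension one in the second. By \cite[Section 6]{Ly1}, they can be coupled monotonically. The resulting configurations $X\ni z_i$ and $X'\not\ni z_i$ differ by moving the point $x=z_i$ to some site $y$.

Weight this coupling by $p_i(1-p_i)$, average over the conditioning, and sum over $i$. This defines a measure $J$ on the quadruples $(X,X',x,y)$, of mass at most $N$. The $i$th martingale increment of any $G$ is $\xi_i-p_i$ times the mean of $G(X)-G(X')$ under the coupling. Therefore
\begin{equation}\label{J}
\Var G\le\int|G(X)-G(X')|^2dJ,\qquad
\operatorname{Cov}(M_A,X(f))=\int_{x\in A}(f(x)-f(y))\,dJ,
\end{equation}
where $M_A=\sum_{z_i\in A}(\xi_i-p_i)$. Note that $\E M_A^2\le\E X(1_A)$.

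Let $A$ be a ball of radius $r\ge h$. Take a $1/r$-Lipschitz function $0\le f\le1$ that equals $1$ on $A$ and vanishes outside the doubled ball. Lemma \ref{var} gives $V(f)\lesssim(r/h)^{d-1}$. By \eqref{J} and Cauchy--Schwarz,
\[
J(x\in A,\ d(x,y)>3r)\lesssim(r/h)^{d/2}(r/h)^{(d-1)/2}.
\]
Covering $\M$ by $O(r^{-d})$ such balls gives $J(d(x,y)>3r)\lesssim N(h/r)^{1/2}$. Summing over dyadic $r$, we get
\[
\int(1+d(x,y)/h)^{1/4}dJ\lesssim N.
\]

Next, on $\{x=z_i\}$ the marginals of $J$ in $X$ and $X'$ have densities $(1-p_i)\xi_i$ and $p_i(1-\xi_i)$ with respect to the law of the process. The sums $\sum_{z_i\in B}\xi_i=X(1_B)$ and $\sum_{z_i\in B}p_i=X(1_B)-M_B$ have bounded second moments. Thus
\[
\sum_B\int_{x\in B}(\Omega_X(B)+\Omega_{X'}(B))^4dJ\lesssim\sum_B(\E\Omega_X(B)^8)^{1/2}\lesssim N .
\]
Insert \eqref{move} in \eqref{J} and apply Cauchy--Schwarz with the last two bounds.
\end{proof}

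\subsection{Reduction to a quadratic statistic}

For $m\ge1$ put $a_m=e^{-t\lambda_m}/\lambda_m$ and $Z_m=X(\varphi_m)-\E X(\varphi_m)$. For a set $I$ of positive indices, let
\[
Q_I=\sum_{m\in I}a_mZ_m^2,
\]
and let $C_I$ be the covariance matrix of $(\sqrt{a_m}Z_m)_{m\in I}$. We write $Q$ when $I$ contains all positive indices. In this subsection and the next, $f=2NU$, so that $V(f)=4N^4\Var\mu(U)$.

\begin{proposition}\label{red}
$\Var\big(N^2W^2-Q-X(f)\big)\lesssim L^{3d-4}$.
\end{proposition}

\begin{proof}
Let $\mathcal E=\sum_{m\ge1}a_m\mu(\varphi_m)^2$, and move one point from $x$ to $y$. By \eqref{dual}, $\frac12W^2$ increases by at least $(\hat\psi(y)-\hat\psi(x))/N$. The increment of $\frac12\mathcal E$ is exactly $(u(y)-u(x))/N+\gamma/(2N^2)$, where
\[
\gamma=\int_t^\infty\|p_{\tau/2}(x,\cdot)-p_{\tau/2}(y,\cdot)\|_2^2\,d\tau
\lesssim1+\int_t^1\tau^{-d/2}\min\Big(1,\frac{d(x,y)^2}\tau\Big)d\tau
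\lesssim Nh^2\log\Big(2+\frac{d(x,y)}h\Big).
\]
So Lemma \ref{poinc} applies to a small constant multiple of $Nh^{-2}(W^2-\mathcal E)$, with $\omega=h^{-2}|\hat\psi-u|$. The required moment bound is Proposition \ref{lin}. We obtain
\[
\Var\big(N^2(W^2-\mathcal E)\big)\lesssim N^3h^4\approx L^{3d-4}.
\]
Finally, $N^2\mathcal E=Q+X(e^{-t\Delta}f)$ up to a deterministic constant, and Lemma \ref{var} gives
\[
V(f-e^{-t\Delta}f)\lesssim N^2L^{d-1}t^{3/2}\|\rho-1\|_2^2\lesssim L^{3d-6}.\qedhere
\]
\end{proof}

\begin{lemma}\label{quad}
For every $I$, $\ \Var Q_I\lesssim L^{3d-4}+L^{2d-2}\sum_{m\in I}e^{-2t\lambda_m}/\lambda_m$.
\end{lemma}

\begin{proof}
We have
\[
\Var Q_I=2\tr C_I^2+\sum_{m,n\in I}a_ma_n\,\kappa(\varphi_m,\varphi_n,\varphi_n,\varphi_m).
\]
By Lemma \ref{var}, $0\le C_I\lesssim L^{d-1}\operatorname{diag}(a_m\sqrt{\lambda_m})$ as quadratic forms, which bounds the trace.

A dyadic decomposition and the local Weyl law give $\|\sum_{n\ge m}a_n\varphi_n^2\|_\infty\lesssim L^{d-2}\log(2+L/\sqrt{\lambda_m})$. Use the symmetry in $m$ and $n$ to restrict the double sum to $n\ge m$, and apply \eqref{cum2}. The sum is then bounded by a constant times
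\[
L^{2d-3}\sum_{m\geq1}e^{-t\lambda_m}\lambda_m^{-1/2}\log(2+L/\sqrt{\lambda_m})\lesssim L^{3d-4}.\qedhere
\]
\end{proof}

\subsection{Fluctuations on surfaces}

\begin{proof}[Proof of Theorem \ref{fluct} for $d=2$]
Put
\[
\Lambda=\frac L{\log^2L},\qquad I=\{m:\log L\le\sqrt{\lambda_m}\le\Lambda\},\qquad s^2=\frac{N\log N}{2\pi^4}+V(f).
\]
Note that $L=o(s)$ and $\|f\|_\infty\lesssim L$. By Lemma \ref{quad} and Weyl's law, $\Var Q_{I^c}\lesssim L^2\log\log L=o(s^2)$. In view of Proposition \ref{red}, it suffices to show that $Q_I+X(f)$ has variance $(1+o(1))s^2$ and $n$th cumulant $o(s^n)$ for each $n\ge3$.

By Lemma \ref{var}, $C_I$ lies between $(1\pm o(1))\frac L{2\pi^2}\operatorname{diag}(\lambda_m^{-1/2})$ as a quadratic form. Weyl's law gives $L^2\sim4\pi N$ and $\sum_{m\in I}\lambda_m^{-1}\sim\log N/(4\pi)$. Therefore
\begin{equation}\label{trace}
2\tr C_I^2\sim\frac{N\log N}{2\pi^4},\qquad\|C_I\|_{op}\lesssim L=o(s).
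\end{equation}

For $r+j\ge2$, let $\mathsf T_{r,j}$ be the symmetric tensor of order $r$ on $\mathbb R^I$ with entries
\[
\kappa\big(\sqrt{a_{m_1}}\varphi_{m_1},\dots,\sqrt{a_{m_r}}\varphi_{m_r},f,\dots,f\big),
\]
where $f$ appears $j$ times. Thus $\mathsf T_{2,0}=C_I$ and $\mathsf T_{0,2}=V(f)$. We claim that every other $\mathsf T_{r,j}$ is \emph{small}, meaning that it and all its iterated partial traces have Hilbert--Schmidt norm $o(s^{r/2+j})$.

Take independent standard Gaussians $\gamma_m$ and set
\[
H=\sum_{m\in I}\sqrt{a_m}\gamma_m\varphi_m,\qquad P_{r,j}(\gamma)=\kappa(H,\dots,H,f,\dots,f),
\]
with $r$ copies of $H$ and $j$ copies of $f$. The Wiener chaos components of $P_{r,j}$ are fixed positive multiples of the Wick polynomials of $\mathsf T_{r,j}$ and its partial traces. So it is enough to bound the norm $\|P_{r,j}\|$ in $L^2(\gamma)$.

The Gaussian field $H$ has pointwise variance $O(\log L)$ and satisfies $\|\nabla H\|_\infty\le L^C|\gamma|$. A union bound over a net of polynomial size shows that every fixed $L^q(\gamma)$ norm of $\|H\|_\infty$ is $O(\log L)$. Also $V(H)$ is a nonnegative quadratic form with mean $\sum_Ia_mV(\varphi_m)\lesssim L\Lambda$, so its $L^q(\gamma)$ norms are $O(L\Lambda)$. We now apply \eqref{cum1}.
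\begin{itemize}
\item If $j\ge2$ and $r+j\ge3$, then $\|P_{r,j}\|\lesssim s^2L^{j-2}\log^rL$.
\item If $j=1$ and $r\ge2$, then $\|P_{r,1}\|\lesssim s(L\Lambda)^{1/2}\log^{r-1}L=sL\log^{r-2}L$. Moreover $\|P_{1,1}\|\le s\|C_I\|_{op}^{1/2}$.
\item If $j=0$ and $r\ge4$, then $\|P_{r,0}\|\lesssim L\Lambda\log^{r-2}L=L^2\log^{r-4}L$.
\item The polynomial $P_{3,0}$ has mean zero, and $|\nabla_\gamma P_{3,0}|\lesssim\|C_I\|_{op}^{1/2}V(H)^{1/2}\|H\|_\infty$. The Gaussian Poincar\'e inequality gives $\|P_{3,0}\|\lesssim L^{3/2}$.
\end{itemize}
Each bound is $o(s^{r/2+j})$, which proves the claim.

Expand the $n$th cumulant of $Q_I+X(f)$, $n\ge2$, by multilinearity and the Leonov--Shiryaev formula for cumulants of products. Since the $Z_m$ are centered, we get a sum over a bounded number of connected graphs. The vertices are tensors $\mathsf T_{r,j}$ with $r+j\ge2$. Each edge contracts the two indices that come from one factor $Q_I$. The numbers $r/2+j$ add up to $n$.

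After the loops are absorbed as partial traces, repeated use of Cauchy--Schwarz bounds a contraction by the product of the Hilbert--Schmidt norms of its vertices. In a connected graph with several vertices, $\mathsf T_{0,2}$ does not occur, and $C_I$ carries no loop and has norm $O(s)$. So every graph with a small vertex contributes $o(s^n)$.

The remaining graphs are the single vertex $\mathsf T_{0,2}$, when $n=2$, and the cycles, which give $\tr C_I^n$. Hence the variance is
\[
2\tr C_I^2+V(f)+o(s^2)\sim s^2.
\]
For $n\ge3$, \eqref{trace} gives $\tr C_I^n\le\|C_I\|_{op}^{n-2}\tr C_I^2=o(s^n)$. The method of cumulants completes the proof.
\end{proof}

\subsection{The variance in higher dimensions}

\begin{proposition}\label{lower}
$\Var W^2\gtrsim h^4/N$.
\end{proposition}

\begin{proof}
Let $F=\frac12W^2$, a Lipschitz function on $\M^N$. We test it against a vector field that pulls close pairs together. Fix a smooth $0\le\chi\le1$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For a small fixed $\delta$, put $d_{ij}=d(x_i,x_j)$ and
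\[
v_{ij}=\chi\Big(\frac{d_{ij}}{\delta h}\Big)\log_{x_i}x_j,\qquad\mathcal V_i=\sum_{j\ne i}v_{ij},\qquad A_{ij}=2\langle v_{ij},\nabla_i\rangle+\dv_iv_{ij},\qquad g=\sum_{i\ne j}A_{ij}\Psi .
\]
Then $\Psi g=\dv(\Psi^2\mathcal V)$. Integration by parts shows that $g\perp\Psi$ and
\begin{equation}\label{cr}
|\E\langle\mathcal V,\nabla F\rangle|\le(\Var F)^{1/2}\|g\|_2 .
\end{equation}

\emph{Step 1: $\|g\|_2^2\lesssim N$.} Let $K_i$ denote $K$ acting in the $i$th variable. As $g$ is antisymmetric and orthogonal to $\Psi$, we have $K_1\cdots K_Ng=0$. Moreover $K_1^\perp A_{ij}\Psi=0$ when $i,j\ne1$. Therefore
\[
\|g\|_2^2\le\sum_i\|K_i^\perp g\|_2^2\le N\Big\|\sum_{j\ne1}(A_{1j}+A_{j1})\Psi\Big\|_2^2 .
\]
Since $|v_{ij}|\le h$ and $|\dv_iv_{ij}|\lesssim1$, the last squared norm is at most a constant times
\[
\sum_{j,l\ne1}\int_{d_{1j},d_{1l}\le h}\big(\Psi^2+h^2|\nabla_1\Psi|^2+h^2|\nabla_j\Psi|^2\big).
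\]
Integrate out all the variables except the $n\in\{2,3\}$ that appear in the constraint. What remains is $(N-n)!/N!$ times a sum of Gram determinants of size $n$. We have $K(x,x)\lesssim N$, and the heat kernel bounds give $h^2\sum_{\lambda_m\le L^2}|\nabla\varphi_m(x)|^2\lesssim N$. By Hadamard's inequality the remaining integrand is $O(1)$. The sum is therefore $O(Nh^d+N^2h^{2d})=O(1)$.

\emph{Step 2: $\E\langle\mathcal V,\nabla F\rangle\gtrsim h^2$.} Let $D_i=T^{-1}(x_i)$, which has volume $1/N$. Keeping these cells fixed while the points move gives an upper bound for $F$ that is attained at $X$. So $\nabla_iF=-\int_{D_i}\log_{x_i}y\,dy$ for almost every $X$.

Put $\sigma_{ij}(y)=c(y,x_j)-c(y,x_i)$ and $\tau_{ij}=\hat\psi(x_j)-\hat\psi(x_i)$. Optimality gives $\sigma_{ij}\ge\tau_{ij}$ on $D_i$, and semiconcavity of $c$ gives
\[
-\langle\log_{x_i}y,\log_{x_i}x_j\rangle\ge\sigma_{ij}(y)-Cd_{ij}^2.
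\]
Since $\tau_{ij}=-\tau_{ji}$, these constants cancel when we sum over ordered pairs, and
\begin{equation}\label{pairs}
\langle\mathcal V,\nabla F\rangle\ge\sum_{i\ne j}\chi\Big(\frac{d_{ij}}{\delta h}\Big)\Big(\int_{D_i}|\sigma_{ij}-\tau_{ij}|-\frac{Cd_{ij}^2}N\Big).
\end{equation}
In the rest of this step, constants do not depend on $\delta$, and $L$ is large in terms of $\delta$. By \eqref{hor}, for $d(x,y)\le h$ the second intensity equals
\[
N^2\big(1-k(Ld(x,y))^2/k(0)^2+O(h)\big).
\]
So the expected number of pairs with $d_{ij}\le\delta h$ is comparable to $N\delta^{d+2}$, and so is that of pairs with $\delta h/4\le d_{ij}\le\delta h/2$. In particular, the negative part of \eqref{pairs} has mean $O(\delta^{d+4}h^2)$.

Let $R=\delta^{-1/(2d-2)}$. Call $i$ \emph{good} if at least half of $D_i$ lies in $B(x_i,Rh)$. Take normal coordinates at $x_i$ whose first axis points to $x_j$. If $d_{ij}\le h$, then $\partial_1\sigma_{ij}\le-d_{ij}/2$ on that ball. So the part of the ball where $|\sigma_{ij}-\tau_{ij}|\le\varepsilon$ has volume $O((Rh)^{d-1}\varepsilon/d_{ij})$. Choose $\varepsilon$ so that this bound equals $1/(4N)$. For good $i$ and $\delta h/4\le d_{ij}\le\delta h/2$ we obtain
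\[
\int_{D_i}|\sigma_{ij}-\tau_{ij}|\gtrsim\frac{d_{ij}hR^{1-d}}N\gtrsim\frac{\delta^{3/2}h^2}N .
\]
By Proposition \ref{lin}, the expected number of bad indices is $O(NR^{-q})$ for any fixed $q$. The intensity bounds give $\E\sum_i\#\{j:d_{ij}\le h\}^2\lesssim N$. By Cauchy--Schwarz, the expected number of pairs with $i$ bad and $d_{ij}\le h$ is $O(NR^{-q/2})$. This is $O(N\delta^{d+3})$ for $q=4(d-1)(d+3)$.

The mean of \eqref{pairs} is thus at least $\delta^{d+2}(C^{-1}\delta^{3/2}-C\delta^2)h^2$. Fix $\delta$ small and insert both steps in \eqref{cr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fluct} for $d\ge3$]
Now $\sum_{m\ge1}e^{-2t\lambda_m}/\lambda_m\lesssim L^{d-2}$. Lemma \ref{quad} and Proposition \ref{red} give
\[
\Var(W^2-2\mu(U))\lesssim N^{-4}L^{3d-4}\approx h^4/N.
\]
This yields the upper bound, and also $\Var\mu(U)\lesssim\Var W^2+h^4/N$. Proposition \ref{lower} then gives the lower bound.
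\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Lemma \ref{var}, $\Var\mu(U)\lesssim h^{d+3}$. So Theorem \ref{fluct} gives $\Var(N^{2/d}W^2)\lesssim N^{-1/2}$. Combine this with Theorem \ref{mean} and the inequality $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$.

If the loop directions at $x$ form a null set, then $K(x,x)=k(0)L^d+o(L^{d-1})$ by \cite{SZ}. If this holds for almost every $x$, then \eqref{hor} and dominated convergence give $\|\rho-1\|_2=o(h)$. Hence $\beta_L=o(N^{-2/d})$.
\end{proof}

\section{Surfaces on which the bias persists}

The idea is that a round band traps many eigenfunctions in a short spectral window, while a large flat disc sees few of them.

\begin{proof}[Proof of Proposition \ref{example}]
Choose a metric that contains disjoint isometric copies of the band $\{|x_3|<2/3\}$ of the unit sphere and of a flat disc of radius $R+1$. The large number $R$ is fixed below. We do not normalize the area, since this only changes constants. For $n\in\mathbb N$, let $\Pi_n$ be the spectral projection on the interval $(n(n+1)-1,\,n(n+1)+1]$.

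The spherical harmonics $Y_n^m$ with $0.99n\le m\le n$, and their derivatives, are exponentially small in $n$ on $\{|x_3|\ge1/4\}$. This region lies beyond their turning points. Multiply them by a rotation invariant cutoff that equals $1$ on $\{|x_3|\le1/4\}$ and is supported in $E=\{|x_3|<1/2\}$. This gives at least $n/100$ orthogonal quasimodes on $\M$ for the eigenvalue $n(n+1)$, with error $o(1)$. Hence, for large $n$,
\[
\int_E\Pi_n(x,x)\,dx\ge n/200 .
\]

Fix an even Schwartz function $\chi\ge0$ with $\chi\ge1$ near $0$ and with Fourier transform supported in $[-1,1]$. With $\ell=\sqrt{n(n+1)}$ and $n$ large,
\[
\Pi_n\le\chi(R(\sqrt\Delta-\ell))+\chi(R(\sqrt\Delta+\ell)).
\]
By finite speed of propagation, on the central unit disc the diagonal of the right-hand side equals its Euclidean value. So $\Pi_n(x,x)\le Cn/R$ there, with $C$ absolute.

Take a smooth $\zeta_+\ge1_E$ supported in the band, and a smooth $\zeta_-\ge0$ with the same integral supported in the central unit disc. Both can be chosen independently of $R$. For $R$ large enough, $\zeta=\zeta_+-\zeta_-$ satisfies
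\[
\int\zeta(x)\Pi_n(x,x)\,dx\ge n/400.
\]
Now $\Pi_n=K_{L_+}-K_{L_-}$ with $L_\pm^2=n(n+1)\pm1$. Since $\zeta$ has mean zero, $|\int\zeta(x)K_L(x,x)\,dx|\lesssim N\sqrt{\beta_L}$. So for one of $L=L_\pm$ we have $N\sqrt{\beta_L}\gtrsim n\approx\sqrt N$. Thus $\limsup N\beta_L>0$, and Corollary \ref{cor} gives the last assertion.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AST} L. Ambrosio, F. Stra, D. Trevisan, A PDE approach to a 2-dimensional matching problem, \emph{Probab. Theory Related Fields} 173 (2019).
\bibitem{BB} F. Barthe, C. Bordenave, Combinatorial optimization over two random point sets, \emph{S\'eminaire de Probabilit\'es XLV} (2013).
\bibitem{BH} B. Bojarski, P. Haj{\l}asz, Pointwise inequalities for Sobolev functions and some applications, \emph{Studia Math.} 106 (1993).
\bibitem{BGM} B. Borda, P. Grabner, R. W. Matzke, Riesz energy, $L^2$ discrepancy, and optimal transport of determinantal point processes on the sphere and the flat torus, \emph{Mathematika} 70 (2024).
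\bibitem{BDG} R. Butez, S. Dallaporta, D. Garc\'ia-Zelada, On the Wasserstein distance between a hyperuniform point process and its mean, arXiv:2404.09549.
\bibitem{CLPS} S. Caracciolo, C. Lucibello, G. Parisi, G. Sicuro, Scaling hypothesis for the Euclidean bipartite matching problem, \emph{Phys. Rev. E} 90 (2014).
\bibitem{Fe} S. Feng, Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher, arXiv:2610.14304.
\bibitem{FM} S. Feng, G. Mordant, Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four, arXiv:2609.26597.
\bibitem{GA1} P. Garc\'ia Arias, Equidistribution of points in the Harmonic ensemble for the Wasserstein distance, arXiv:2405.17298.
\bibitem{GA2} P. Garc\'ia Arias, Equidistribution of point processes on compact manifolds for $p$-Wasserstein metrics, arXiv:2612.29069.
\bibitem{Go} A. Goldman, The Palm measure and the Voronoi tessellation for the Ginibre process, \emph{Ann. Appl. Probab.} 20 (2010).
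\bibitem{GHO} M. Goldman, M. Huesmann, F. Otto, Quantitative linearization results for the Monge--Amp\`ere equation, \emph{Comm. Pure Appl. Math.} 74 (2021).
\bibitem{GKT} M. Goldman, L. Koch, D. Trevisan, Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem, arXiv:2611.25660.
\bibitem{GT} M. Goldman, D. Trevisan, Convergence of asymptotic costs for random Euclidean matching problems, arXiv:2009.04128.
\bibitem{HS} J. Hermon, J. Salez, Modified log-Sobolev inequalities for strong-Rayleigh measures, \emph{Ann. Appl. Probab.} 33 (2023).
\bibitem{Ho} L. H\"ormander, The spectral function of an elliptic operator, \emph{Acta Math.} 121 (1968).
\bibitem{KS} M. Katori, T. Shirai, Local universality of determinantal point processes on Riemannian manifolds, arXiv:2203.07595.
\bibitem{LPS} H. Lapointe, I. Polterovich, Y. Safarov, Average growth of the spectral function on a Riemannian manifold, arXiv:0803.4171.
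\bibitem{Le} M. Ledoux, On optimal matching of Gaussian samples, \emph{Zap. Nauchn. Sem. POMI} 457 (2017).
\bibitem{LMO} M. Levi, J. Marzo, J. Ortega-Cerd\`a, Linear statistics of determinantal point processes and norm representations, \emph{Int. Math. Res. Not.} (2024).
\bibitem{Ly1} R. Lyons, Determinantal probability measures, \emph{Publ. Math. IH\'ES} 98 (2003).
\bibitem{Ly2} R. Lyons, Determinantal probability: basic properties and conjectures, \emph{Proc. ICM Seoul}, vol. IV (2014).
\bibitem{Mc} R. J. McCann, Polar factorization of maps on Riemannian manifolds, \emph{Geom. Funct. Anal.} 11 (2001).
\bibitem{PP} R. Pemantle, Y. Peres, Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures, \emph{Combin. Probab. Comput.} 23 (2014).
\bibitem{SZ} C. D. Sogge, S. Zelditch, Riemannian manifolds with maximal eigenfunction growth, \emph{Duke Math. J.} 114 (2002).
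\bibitem{So} A. Soshnikov, Gaussian limit for determinantal random point fields, \emph{Ann. Probab.} 30 (2002).
\bibitem{Wu} H. Wu, Central limit theorem for energies of determinantal point processes on complex manifolds I, arXiv:2611.31229.
\end{thebibliography}

\end{document}
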